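# Sparse Subspace Clustering: Universal Recovery at Constant Angles and Its Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from several classes are often modeled by a union of subspaces, and Sparse Subspace Clustering (SSC) separates the classes by $\ell_1$-minimization. Elhamifar and Vidal gave a condition on the principal angles under which *every* vector of a subspace is represented by points of that subspace alone. For typical high-dimensional data, their condition and its later refinements require almost orthogonal subspaces. We show that only exceptional alignments of the data make this necessary. If arbitrary point configurations are rotated at random inside fixed $d$-dimensional subspaces, the factor $\sqrt d$ in their condition can be replaced by the square root of a logarithm. For independent uniform points we find the best constant. In particular, for equally and densely sampled subspaces, principal angles above $60^\circ$ suffice, and no smaller angle does. Finally, for every arrangement of a fixed number of subspaces, we give a deterministic quantity whose value, below or above one, decides between success and failure. For random subspaces of $\mathbb R^D$, the transition occurs at $d/D=1/2$.

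## 1 Introduction

Collections of images, feature trajectories and other high-dimensional measurements often split into classes, each close to a low-dimensional subspace. One way to identify the class of a vector is to expand it in the data with coefficients of least $\ell_1$-norm and see which points are used. This is the basis of SSC [1] and of sparse representation-based classification [2]. Both rely on the expansion being *subspace-sparse*, that is, supported on points from the subspace of the given vector. We study *universal* recovery, in which this holds for all vectors of the subspace at once.

### 1.1 Prior Work on Subspace-Sparse Recovery

Let the unit-norm columns of $Y_i$ be the points in a subspace $\mathcal S_i$ of dimension $d_i$. Let $\theta_{ij}$ be the smallest principal angle between $\mathcal S_i$ and $\mathcal S_j$.

**Angle conditions.** Elhamifar and Vidal [1, Theorem 3] proved universal recovery in $\mathcal S_i$ when

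$$\max_{\tilde Y_i}\sigma_{d_i}(\tilde Y_i)>\sqrt{d_i}\,\max_{j\ne i}\cos\theta_{ij},\tag{1}$$

where $\tilde Y_i$ ranges over the submatrices of $Y_i$ with $d_i$ columns. The left side is at most one, so (1) requires $\cos\theta_{ij}<d_i^{-1/2}$.

**Inradius and dual conditions.** Soltanolkotabi and Candès [3] introduced the inradius of the data and dual directions into the analysis. With these notions, You and Vidal [4] and Robinson, Vidal and You [5] obtained successively weaker sufficient conditions for universal recovery. The weakest is the universal dual condition of [5]. For $\rho d$ random points in each $d$-dimensional subspace, even this condition needs the root mean square cosine of the principal angles to be at most about $\sqrt{2\log\rho/d}$ (Remark 2). A noisy version of the inradius condition appears in [6].

**Exact characterizations.** Necessary and sufficient conditions are given in [1, Theorem 2], [5] and [7]. They are optimization problems over a given data matrix, and they do not say at which angles recovery holds.

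**Random models.** For $N$ points drawn uniformly from fixed subspaces, [3] proves recovery when the root mean square cosine is at most of order $\sqrt{\log\rho}/\log N$. Noise is treated in [8], [9]. These results allow intersecting subspaces, but they concern the $N$ data points only. The probabilistic universal guarantee in [4] takes the other points to be uniform in the whole ambient space.

**Convex geometry.** The scale $\sqrt{\log(N/d)/d}$ is familiar from Gelfand widths and from sections of convex bodies by uniformly random subspaces [10], [11], [12]. It is also known that random rotations make intersections of convex bodies small [13]. In our problem the cutting subspace is fixed, and each vertex is confined to its own subspace. Our proofs borrow Maurey's sampling argument [14] and Gordon's comparison inequality [15]. We apply the latter with several independent blocks, as is done in [16], together with a standard soft-thresholding estimate [17].

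### 1.2 Paper Contributions

We keep the program and the universal conclusion of [1], and prove three results.

First, we replace $\sqrt{d_i}$ in (1) by a root-logarithmic factor, for all but an exponentially small fraction of the orientations of arbitrary data inside their subspaces. Some orientations must be excluded (Remark 1).

Second, for independent uniform points and any number of subspaces, we find the optimal dependence on the smallest principal angle, including the constant. This yields the $60^\circ$ rule.

Third, for a fixed number of densely sampled subspaces, we determine the threshold of each individual arrangement.

**Paper Organization.** Section 2 sets up the problem. Section 3 states the results and explains their geometry, and Section 4 lists open questions. The proofs of the theorems are in the Appendix.

## 2 Sparse Subspace Clustering

Let $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$, $n\ge2$, have dimensions $d_j$ and orthonormal bases $U_j$. The matrix $Y_j$ holds $N_j$ unit vectors that span $\mathcal S_j$. Fix an index $i$, and let $Y_{-i}$ hold the points of all other subspaces. Put

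$$M=\sum_{j\ne i}N_j,\qquad d=\min_{j\ne i}d_j,$$

and assume $d\ge 2$. A norm without a subscript is the Euclidean or operator norm.

### 2.1 Sparse Optimization Program

For $y\in\mathcal S_i$, consider

$$\min\ \|c\|_1+\|c_-\|_1\quad\text{s.t.}\quad y=Y_ic+Y_{-i}c_-.\tag{2}$$

SSC solves (2) for each data point, after deleting that point from $Y_i$.

**Definition 1.** *Universal recovery* holds in $\mathcal S_i$ if, for every $y\in\mathcal S_i$, every minimizer of (2) has $c_-=0$.

Let $\mathcal P_i$ and $\mathcal P_{-i}$ be the convex hulls of the columns of $\pm Y_i$ and $\pm Y_{-i}$. Their gauges $\|x\|_{\mathcal P_i}$ and $\|x\|_{\mathcal P_{-i}}$ are the least $\ell_1$-norms of representations of $x$ by $Y_i$ and by $Y_{-i}$, with the value $+\infty$ if there is none. Let $r_i$ be the inradius of $\mathcal P_i$ in $\mathcal S_i$, and define

$$R_i=\max\{\|x\|:\ x\in\mathcal P_{-i}\cap\mathcal S_i\}.$$

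The following criterion is [1, Theorem 2]. We include the argument to show that disjointness is not needed.

**Lemma 1.** *Universal recovery holds in $\mathcal S_i$ if and only if $\|x\|_{\mathcal P_i}<\|x\|_{\mathcal P_{-i}}$ for all nonzero $x\in\mathcal S_i$. In particular, it holds if $R_i<r_i$.*

*Proof.* Suppose the inequality holds and a minimizer has $c_-\neq0$. The vector $Y_{-i}c_-$ lies in $\mathcal S_i$, and rewriting it with $Y_i$ lowers the cost, a contradiction. If the inequality fails at $x$, then some minimizer for $y=x$ has $c_-\ne0$. Finally, $\|x\|_{\mathcal P_i}\le\|x\|/r_i$ and $\|x\|_{\mathcal P_{-i}}\ge\|x\|/R_i$. ∎

### 2.2 Angles Between Subspaces

Let $P$ be the orthogonal projector onto $\mathcal S_i$, and let $Q=I-P$.

**Definition 2.** The *smallest angle* $\theta$ and the *mean angle* $\varphi$ of $\mathcal S_i$ are given by

$$\cos\theta=\max_{j\ne i}\|PU_j\|,\qquad \cos\varphi=\max_{j\ne i}\frac{\|PU_j\|_F}{\sqrt{d_j}}.$$

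Thus $\theta=\min_{j\neq i}\theta_{ij}$ and $0\le\theta\le\varphi\le\pi/2$. The number $\cos\varphi$ is the normalized affinity of [3].

Condition (1) combines the bounds $r_i\ge\sigma_{d_i}(\tilde Y_i)/\sqrt{d_i}$ and $R_i\le\cos\theta$. It is the second bound that we improve.

## 3 Subspace-Sparse Recovery Theory

### 3.1 Randomly Rotated Model

In this model the subspaces and the shapes of the point configurations are arbitrary. For $j\ne i$ we take $Y_j=O_jY_j^0$, where $Y_j^0$ is fixed and the $O_j$ are independent, uniformly distributed orthogonal transformations of $\mathcal S_j$.

**Theorem 1.** *Suppose $\varphi>0$, and let $b=(d-1)\sin^2\varphi/64$. In the randomly rotated model, with probability at least $1-2e^{-b}$,*

$$R_i\le\frac{8\cos\theta}{\sin\varphi}\sqrt{\frac{\log(e+M/b)}{b}}.\tag{3}$$

*On this event, universal recovery holds for every $Y_i$ whose inradius exceeds the right side of (3).*

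The points of $\mathcal S_i$ need not be random, and they may depend on the other points. In the form (1), the result reads as follows.

**Corollary 1.** *There is an absolute constant $C$ with the following property. In the randomly rotated model with all dimensions equal to $d$, the condition*

$$\max_{\tilde Y_i}\sigma_{d}(\tilde Y_i)>C\sqrt{\log(e+M/d)}\ \max_{j\ne i}\cos\theta_{ij}\tag{4}$$

*implies universal recovery in $\mathcal S_i$ with probability at least $1-2e^{-d/200}$.*

For polynomially many points, (4) gains a factor of order at least $\sqrt{d/\log d}$ over (1).

### 3.2 Semi-Random Model

Now the subspaces are fixed, and the points are independent and uniform on the unit spheres of their subspaces. Define

$$\Lambda(\theta,\varphi)=\max_{\theta\le\psi\le\pi/2}(\cos\psi+\cot\varphi\,\sin\psi)=\frac{\sin(\max\{\theta+\varphi,\pi/2\})}{\sin\varphi}.$$

For $\theta>0$ we have $\Lambda(\theta,\varphi)\le\Lambda(\theta,\theta)$. The latter equals $2\cos\theta$ for $\theta\ge\pi/4$, and $1/\sin\theta$ for $\theta\le\pi/4$.

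**Theorem 2.** *For all $\varepsilon,\varphi_0>0$ there are $\rho_0,c>0$ with the following property. If $\varphi\ge\varphi_0$, $M\ge\rho_0d$ and $Y_{-i}$ is semi-random, then with probability at least $1-3e^{-cd}$,*

$$R_i\le(1+\varepsilon)\,\Lambda(\theta,\varphi)\sqrt{\frac{2\log(M/d)}{d}}.\tag{5}$$

*On this event, universal recovery holds for every $Y_i$ whose inradius exceeds the right side of (5).*

There is no restriction on $n$ or $D$. Example 1 below shows that, for every $\theta\in(0,\pi/2)$, the constant $\Lambda(\theta,\theta)$ is the best possible in terms of $\theta$.

When $Y_i$ is also random, its inradius has the same scale. We call a sequence of semi-random instances *dense* if $N_j/d_j\to\infty$ and $\log N_j=o(d_j)$ for all $j$. "With high probability" means with probability tending to one along the sequence. Put

$$\tau_j=\sqrt{2\log(N_j/d_j)/d_j},$$

which tends to zero. The order of magnitude in the next lemma goes back to Gluskin [18].

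**Lemma 2.** *Consider a dense sequence, and fix $\varepsilon\in(0,1)$.*

*(a) Eventually, $r_j\ge(1-\varepsilon)\tau_j$ with probability at least $1-e^{-d_j}$.*

*(b) If $x\in\mathcal S_j$ is independent of $Y_j$, then $\|x\|_{\mathcal P_j}\ge(1-\varepsilon)\|x\|/\tau_j$ with high probability.*

**Corollary 2 (the $60^\circ$ rule).** *Consider a dense sequence with $\rho d$ points in each of $n$ subspaces of dimension $d$, where $\log n=o(\log\rho)$.*

*(a) Fix $\varepsilon>0$, and suppose that $\theta+2\varphi\ge\pi+\varepsilon$ for every $i$. This holds in particular if all $\theta_{ij}\ge\pi/3+\varepsilon$. Then, with high probability, universal recovery holds in all subspaces, and all representations computed by SSC are subspace-sparse.*

*(b) For every fixed $\theta\in(0,\pi/3)$, there are three disjoint subspaces with all $\theta_{ij}\ge\theta$ such that, with high probability, universal recovery fails in one of them.*

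**Remark 1.** No such statement holds for all data. Take the subspaces of Example 1 with $\alpha=\beta=\theta$. Choose a unit vector $v$ such that $(r_1v,0)$ is on the boundary of $\mathcal P_1$. If $(v\cos\theta,\pm v\sin\theta)$ are data points, their midpoint shows that recovery fails whenever $r_1\le\cos\theta$.

**Remark 2.** The earlier sufficient conditions do not reach this regime. The universal dual condition of [5] is implied by (1) and by the conditions of [4]. It is equivalent to $\|Py\|_{\mathcal P_i}<1$ for every column $y$ of $Y_{-i}$. In the setting of Corollary 2, a point of the subspace that attains $\varphi$ has $\|Py\|=\cos\varphi+O_P(d^{-1/2})$. By Lemma 2(b), the condition fails with high probability once $\cos\varphi\ge(1+\varepsilon)\tau_i$. In particular, it fails at every fixed $\varphi<90^\circ$.

### 3.3 Exact Threshold of an Arrangement

Two angles do not determine an arrangement, so a particular arrangement can do better than Theorem 2 predicts. We now find its threshold.

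Let $w_j=\tau_j/\tau_i$ and $\mathcal E=\sum_{j\ne i}\mathcal S_j$. Let $\Delta$ be the set of vectors $t=(t_j)_{j\ne i}$ with positive entries that sum to one. For $t\in\Delta$, define a Hilbert norm on $\mathcal E$ by

$$|z|_t^2=\min\Big\{\sum_{j\ne i}\frac{\|z_j\|^2}{t_jw_j^2}:\ z=\sum_{j\ne i}z_j,\ z_j\in\mathcal S_j\Big\}.$$

For $\eta>0$ and $h\in\mathcal E$, let

$$q_{t,\eta}(h)=\sup_{x\in\mathcal S_i\cap\mathcal E}\big(\|x\|^2-\eta^2|x-h|_t^2\big).$$

**Definition 3.** Let $v_j$ be uniform on the unit sphere of $\mathcal S_j$. The *interference* of the arrangement with $\mathcal S_i$ is

$$\Gamma_i=\inf\{\eta>0:\ \mathbb E\,q_{t,\eta}(v_j)\le0\ \text{ for all }t\in\Delta\text{ and }j\ne i\}\in[0,\infty].$$

The number $\Gamma_i$ is deterministic. For $\eta>\Gamma_i$, the function $q_{t,\eta}$ is a quadratic form (Lemma 5), so the expectations are normalized traces. With equal dimensions and sample sizes, $w_j=1$ and $\Gamma_i$ depends only on the subspaces.

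**Theorem 3.** *Consider a dense sequence of instances with $n$ fixed, arbitrary subspaces, and $w_j$ bounded away from $0$ and $\infty$.*

*(a) If $\limsup\Gamma_i<1$, universal recovery holds in $\mathcal S_i$ with high probability.*

*(b) If $\liminf\Gamma_i>1$, universal recovery fails in $\mathcal S_i$ with high probability.*

Independent subspaces have $\mathcal S_i\cap\mathcal E=\{0\}$ and hence $\Gamma_i=0$, in agreement with [1, Theorem 1]. For random subspaces, the transition occurs where they stop being disjoint.

**Corollary 3.** *Consider a dense sequence with $\rho d$ points in each of a fixed number of independent, uniformly random $d$-dimensional subspaces of $\mathbb R^D$, where $d<D$. With high probability, universal recovery holds if $\limsup d/D<1/2$, and fails if $\liminf d/D>1/2$.*

### 3.4 Geometric Interpretation

The proofs make the following picture precise. The polytope $\mathcal P_j$ is a ball of radius about $\tau_j$ with thin spikes of length one. A typical unit vector costs about $1/\tau_j$, while a data point costs one, which is negligible in comparison.

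The bound $R_i\le\cos\theta$ is attained when the components of several spikes orthogonal to $\mathcal S_i$ cancel each other, as in Remark 1. Random spikes do not cancel. The cheapest way into $\mathcal S_i$ is then to follow one spike $h$ and pay for a correction $x-h$ at the typical rate. The number $\Gamma_i$ compares this route with the direct representation by $Y_i$.

**Example 1.** Let $\alpha,\beta\in(0,\pi/2)$, and consider the unit vectors

$$a_1=(1,0),\qquad a_2=(\cos\alpha,\sin\alpha),\qquad a_3=(\cos\beta,-\sin\beta).$$

The subspaces $\mathcal S_j=a_j\otimes\mathbb R^d\subset\mathbb R^{2d}$ are disjoint. Take $i=1$ and $w_2=w_3=w$. We have

$$a_1\sin(\alpha+\beta)=a_2\sin\beta+a_3\sin\alpha.$$

So for $x\in\mathcal S_1$ and $h\in\mathcal S_2$, the $\mathcal S_3$-component of $x-h$ has norm $\|x\|\sin\alpha/\sin(\alpha+\beta)$. For each nonzero $h$, some nonzero $x$ makes the $\mathcal S_2$-component vanish. Hence $\mathbb E q_{t,\eta}(v_2)\le0$ for all $t$ exactly when $\eta\ge w\sin(\alpha+\beta)/\sin\alpha$. Exchanging $\mathcal S_2$ and $\mathcal S_3$ gives

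$$\Gamma_1=\frac{w\sin(\alpha+\beta)}{\min\{\sin\alpha,\sin\beta\}}.\tag{6}$$

Now take $\alpha=\theta$ and $\beta=\max\{\theta,\pi/2-\theta\}$. Then $\varphi=\theta$ and $\Gamma_1=w\Lambda(\theta,\theta)$. Given $\varepsilon\in(0,1)$, choose the sample sizes so that $\Gamma_1$ tends to a number between $1$ and $1/(1-\varepsilon)$. By Lemma 2(a), with high probability,

$$r_1>(1-\varepsilon)\Lambda(\theta,\theta)\sqrt{2\log(M/d)/d}.$$

Yet recovery fails by Theorem 3. Thus the constant $\Lambda(\theta,\theta)$ in Theorem 2 cannot be lowered.

## 4 Conclusions and Future Work

Near-orthogonality is needed for universal subspace-sparse recovery only when points of different subspaces are specially aligned. Random orientations reduce the factor $\sqrt d$ in the condition of Elhamifar and Vidal to a root logarithm. Under dense uniform sampling, the threshold is $\Gamma_i=1$.

The sharp constants require $N_j/d_j\to\infty$. At bounded sampling density we obtain only the bound of Theorem 1, and the exact threshold there remains open. So do the extensions of Theorem 3 to a growing number of subspaces and to noisy data. Our failure results concern universal recovery and do not imply that SSC mislabels the data points. We have not addressed the connectivity of the similarity graph.

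# Appendix

## Proof of Theorem 1

We use the following consequence of the logarithmic Sobolev inequality on the sphere [19] and its tensorization [20, Chapter 5]. Let $F$ be a function of independent points, each uniform on the unit sphere of a space of dimension at least $d$. If $F$ is $K$-Lipschitz for the Euclidean norm of the concatenated points, then for $s\ge0$,

$$\operatorname{Var}F\le\frac{K^2}{d-1},\qquad \Pr\Big(F-\mathbb EF>\frac{Ks}{\sqrt{d-1}}\Big)\le e^{-s^2/2}.\tag{7}$$

For $\lambda\ge0$ and an integer $k\ge1$, put

$$f_\lambda(z)=(\|Pz\|-\lambda\|Qz\|)_+,\qquad \mathcal M_k=\{m\in\mathbb Z^M:\|m\|_1\le k\}.$$

**Lemma 3.** *For any unit-norm data,*

$$R_i\le\frac{\lambda}{\sqrt k}+\frac1k\max_{m\in\mathcal M_k}f_\lambda(Y_{-i}m).$$

*Proof.* Write $x\in\mathcal P_{-i}\cap\mathcal S_i$ as the mean of a random signed column $Z$ of $Y_{-i}$. Let $\bar Z$ be the average of $k$ independent copies, so that $k\bar Z=Y_{-i}m$ for some $m\in\mathcal M_k$. Since $\mathbb EQZ=0$, we have $\mathbb E\|Q\bar Z\|^2\le1/k$. Therefore

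$$\|x\|\le\mathbb E\|P\bar Z\|\le\mathbb Ef_\lambda(\bar Z)+\lambda/\sqrt k.\qquad∎$$

**Lemma 4.** *Let $z=\sum_la_lv_l$, where the $a_l$ are fixed and the $v_l$ are independent, each uniform on the unit sphere of some $\mathcal S_j$ with $j\ne i$. For $0<\delta<\frac12\sin\varphi$, let*

$$\lambda_\delta=\frac{\cos\varphi+\delta\cos\theta}{\sin\varphi-2\delta}.$$

*Then $\Pr(f_{\lambda_\delta}(z)>0)\le2e^{-(d-1)\delta^2/2}$.*

*Proof.* We may assume $\sum a_l^2=1$. We may also assume $(d-1)\delta^2\ge1$, since otherwise the bound exceeds one. Independence gives $\mathbb E\|Pz\|^2\le\cos^2\varphi$ and $\mathbb E\|Qz\|^2\ge\sin^2\varphi$. The functions $\|Pz\|$ and $\|Qz\|$ have Lipschitz constants $\cos\theta$ and $1$. The variance bound in (7) yields $\mathbb E\|Qz\|\ge\sin\varphi-\delta$. By the tail bound, each of the events $\|Pz\|>\cos\varphi+\delta\cos\theta$ and $\|Qz\|<\sin\varphi-2\delta$ has probability at most $e^{-(d-1)\delta^2/2}$. ∎

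*Proof of Theorem 1.* Set

$$\delta=\frac{\sin\varphi}4,\qquad\lambda=\frac{5\cos\theta}{2\sin\varphi}\ge\lambda_\delta,\qquad L=\log(e+M/b),\qquad\kappa=\frac b{5L}.$$

Since $\frac52\sqrt{10}<8$, it suffices to show that $R_i\le\lambda\sqrt{2/\kappa}$. If $\kappa<1$, this follows from $R_i\le\cos\theta$.

Otherwise let $k=\lfloor\kappa\rfloor\ge\kappa/2$. We have $|\mathcal M_k|\le\binom{2M+k}{k}\le(e(1+2M/k))^k$, and the last expression increases with $k$. As $L\ge1$,

$$\log|\mathcal M_k|\le\kappa\log\big(e(1+10LM/b)\big)\le\kappa\big(\log(10eL)+L\big)\le5\kappa L=b.$$

For fixed $m$ with blocks $m_j$, the vector $Y_{-i}m=\sum_jO_j(Y_j^0m_j)$ has the form in Lemma 4, with coefficients $\|Y_j^0m_j\|$. Hence $f_\lambda(Y_{-i}m)=0$ except with probability $2e^{-2b}$. A union bound over $\mathcal M_k$ and Lemma 3 give $R_i\le\lambda/\sqrt k$ with probability at least $1-2e^{-b}$. The recovery claim follows from Lemma 1. ∎

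*Proof of Corollary 1.* If $C\ge2$, then (4) forces $\cos\theta\le1/2$. So $\sin^2\varphi\ge3/4$ and $b\ge d/200$. The right side of (3) is then at most $C'\cos\theta\sqrt{\log(e+M/d)/d}$ for an absolute constant $C'$. Take $C=\max\{2,C'\}$ and use $r_i\ge\sigma_d(\tilde Y_i)/\sqrt d$. ∎

## Proof of Theorem 2

We apply Lemma 3 with a larger $k$, for which $f_\lambda$ no longer vanishes. The large entries of $m$ contribute nothing to $f_\lambda$. We add the other entries one magnitude at a time and bound all the increments jointly.

It suffices to prove (5) with a factor $1+O(\varepsilon)$, for $\varepsilon<1/2$. We may assume $\theta<\pi/2$, since otherwise $R_i=0$. By decreasing $c$, we may assume that $d$ exceeds any constant depending on $\varepsilon$ and $\varphi_0$. Write $Y=Y_{-i}$, with columns $y_l$, and put $L=\log(M/d)$.

**Step 1: Parameters.** Choose $\delta=\delta(\varepsilon,\varphi_0)$ so small that $\lambda=\lambda_\delta$ satisfies

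$$\cot\varphi\le\lambda\le(1+\varepsilon)\cot\varphi+\varepsilon\cos\theta.$$

Put $f=f_\lambda$ and $K=(1+2\varepsilon)\Lambda(\theta,\varphi)$. The definition of $\Lambda$, together with $\Lambda\ge\max\{\cos\theta,\cot\varphi\}$, gives

$$\lambda\le K,\qquad\|Pv\|+\lambda\|Qv\|\le K\|v\|\quad(v\in\mathcal S_j,\ j\ne i).\tag{8}$$

Let

$$k=\Big\lceil\frac d{\varepsilon^2L}\Big\rceil,\qquad T=\Big\lceil\frac{40}{\varepsilon^2\delta^2}\Big\rceil,\qquad h(s)=L+\log(4Ts^2).$$

Take $\rho_0$ so large that $L\ge\varepsilon^{-2}$ and $h(T)\le(1+\varepsilon)L$. For $m\in\mathbb Z^M$, define $H(m)=\sum_{l:\,m_l\ne0}h(|m_l|)$. Then

$$\sum_{m\in\mathbb Z^M}e^{-H(m)}=\Big(1+\frac{d}{2TM}\sum_{s\ge1}s^{-2}\Big)^M\le e^{d/T}.\tag{9}$$

For $s\ge1$, the function $h(s)$ increases and $h(s)/s$ decreases. So for $m\in\mathcal M_k$,

$$\sum_{l:\,m_l\ne0}\min\{|m_l|,T\}\,h(|m_l|)\le k\,h(T)\le(1+\varepsilon)kL.\tag{10}$$

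Let $m^{(s)}$ denote $m$ with all entries of magnitude less than $s$ set to zero.

**Step 2: Large entries.** Suppose $m\in\mathcal M_k$ and $m^{(T+1)}\ne0$. Then $k\ge2$, so $kL\le2d/\varepsilon^2$, and (10) gives $H(m^{(T+1)})\le4d/(\varepsilon^2T)$. By (9), the number of such vectors $m^{(T+1)}$ is at most

$$\exp\big(5d/(\varepsilon^2T)\big)\le e^{d\delta^2/8}.$$

Lemma 4 and a union bound show that, with probability at least $1-2e^{-d\delta^2/8}$,

$$f(Ym^{(T+1)})=0\quad\text{for all }m\in\mathcal M_k.\tag{11}$$

**Step 3: Entries of one magnitude.** Fix $m\in\mathbb Z^M$ and $1\le s\le T$. Put

$$B_s=\{l:|m_l|=s\},\qquad a=s\sqrt{|B_s|},\qquad\sigma_s=\frac{Ka}{\sqrt{d-1}}.$$

Let $z=Ym^{(s+1)}$ and $z'=Ym^{(s)}$, and condition on the points $y_l$ with $|m_l|>s$. Independence and the variance bound in (7) give

$$\mathbb E\|Pz'\|\le\sqrt{\|Pz\|^2+a^2\cos^2\varphi},\qquad \mathbb E\|Qz'\|\ge\sqrt{\|Qz\|^2+a^2\sin^2\varphi}-\frac a{\sqrt{d-1}}.$$

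We have $\lambda\sin\varphi\ge\cos\varphi$, and $\sqrt{A^2+C^2}-\sqrt{B^2+C^2}\le(A-B)_+$ for $A,B\ge0$. Hence

$$\mathbb E\big(\|Pz'\|-\lambda\|Qz'\|\big)\le f(z)+\sigma_s.$$

By (8), the function $\|Pz'\|-\lambda\|Qz'\|$ is $Ka$-Lipschitz in $(y_l)_{l\in B_s}$. Define

$$\xi_s(m)=\frac{(f(z')-f(z)-\sigma_s)_+}{\sigma_s},$$

with $\xi_s(m)=0$ if $B_s$ is empty. By (7), the conditional probability that $\xi_s(m)>u$ is at most $e^{-u^2/2}$ for all $u\ge0$. So the conditional expectation of $\exp((1-\varepsilon)\xi_s(m)^2/2)$ is at most $1/\varepsilon$.

**Step 4: All magnitudes together.** Successive conditioning and (9) yield

$$\mathbb E\sum_{m\in\mathbb Z^M}\exp\Big(\frac{1-\varepsilon}2\sum_{s=1}^T\xi_s(m)^2-H(m)\Big)\le\varepsilon^{-T}e^{d/T}\le e^{2d/T}$$

for large $d$. By Markov's inequality, with probability at least $1-e^{-d/T}$,

$$\frac{1-\varepsilon}2\sum_{s=1}^T\xi_s(m)^2\le H(m)+\frac{3d}T\quad\text{for all }m\in\mathbb Z^M.\tag{12}$$

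Assume (11) and (12), and let $m\in\mathcal M_k$. The number $\xi_s(m^{(p)})$ equals $\xi_s(m)$ for $s\ge p$ and is zero for $s<p$. Apply (12) to $m^{(1)},\dots,m^{(T)}$ and add the results. Using (10) and $d\le\varepsilon^2kL$, we get

$$\frac{1-\varepsilon}2\sum_{s=1}^Ts\,\xi_s(m)^2\le(1+\varepsilon)kL+3d\le(1+4\varepsilon)kL.$$

Also $\sum_ss\sqrt{|B_s|}\le\sum_ss|B_s|\le k$. Telescoping from (11) and applying the Cauchy–Schwarz inequality gives

$$f(Ym)\le\sum_{s=1}^T\sigma_s\big(1+\xi_s(m)\big)\le\frac{Kk}{\sqrt{d-1}}\Big(1+\sqrt{\frac{2(1+4\varepsilon)L}{1-\varepsilon}}\Big).$$

Finally, $\lambda/\sqrt k\le\varepsilon K\sqrt{L/d}$ and $1\le\varepsilon\sqrt L$. Lemma 3 now gives $R_i\le(1+O(\varepsilon))\Lambda\sqrt{2L/d}$. The two exceptional events have total probability at most $3e^{-cd}$. ∎

## Proofs of Lemma 2 and Corollary 2

*Proof of Lemma 2.* We drop the index $j$ and write $\rho=N/d$.

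(a) Let $a=(1-\varepsilon)\tau$, and let $p$ be the probability that a uniform unit vector has first coordinate at least $a$. Write this vector as a normalized standard Gaussian vector $g$. Since $\Pr(\chi^2_{d-1}\le d)\ge1/2$ and $a\to0$,

$$p\ge\tfrac12\Pr\Big(g_1\ge\frac{a\sqrt d}{\sqrt{1-a^2}}\Big)=\rho^{-(1-\varepsilon)^2+o(1)}.$$

So eventually $p\ge\rho^{-(1-\varepsilon)}$. If $r<a$, some facet of $\mathcal P$ lies in a hyperplane at distance less than $a$ from the origin. This hyperplane is determined by $d$ linearly independent signed data points. The other $N-d$ points have inner product less than $a$ with its outer unit normal. Hence, eventually,

$$\Pr(r<a)\le2^d\binom Nd(1-p)^{N-d}\le\exp\big(d\log(2e\rho)-d\rho^\varepsilon/2\big)\le e^{-d}.$$

(b) Condition on $x\ne0$. Apply (5) with the line through $x$ in place of $\mathcal S_i$, and with $\mathcal S_j$ as the only other subspace. Then $\theta=0$ and $\cos\varphi=d^{-1/2}$, so $\Lambda\to1$. The left side of (5) is $\|x\|/\|x\|_{\mathcal P}$. ∎

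*Proof of Corollary 2.* (a) The hypothesis gives $\varphi\ge\pi/3$ and $\pi/2<\pi-\varphi+\varepsilon\le\theta+\varphi\le\pi$. Thus

$$\Lambda(\theta,\varphi)\le\frac{\sin(\varphi-\varepsilon)}{\sin\varphi}\le\cos\varepsilon.$$

Fix $\eta\in(\cos\varepsilon,1)$. Since $\log(M/d)=(1+o(1))\log\rho$, Theorem 2 gives $R_i<\eta\tau_i$. Lemma 2(a) shows that the inradius is at least $\eta\tau_i$, both for $Y_i$ and for $Y_i$ with any one column removed. There are $e^{o(d)}$ exceptional events, each of probability $e^{-\Omega(d)}$. Lemma 1 gives both claims.

(b) In Example 1, take $\alpha=\beta=\theta$ and $w=1$. Then $\theta_{23}=\min\{2\theta,\pi-2\theta\}\ge\theta$, and (6) gives $\Gamma_1=2\cos\theta>1$. Apply Theorem 3(b), which is proved next. ∎

## Proof of Theorem 3

All sums over $j$ exclude $i$. Let $W$ be a constant upper bound for the $w_j$. By the Cauchy–Schwarz inequality, the decomposition that attains $|z|_t$ satisfies

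$$\sum_j\|z_j\|/w_j\le|z|_t,\qquad\text{and hence}\qquad\|z\|\le W|z|_t.\tag{13}$$

**Lemma 5.** *Let $0<\eta<\eta'$ and $t\in\Delta$.*

*(i) There is $c_0=c_0(\eta,\eta',W)>0$ such that $q_{t,\eta'}(h)\le(\eta'/\eta)\,q_{t,\eta}(h)-c_0$ for all unit vectors $h\in\mathcal E$.*

*(ii) If $\|x\|\le\eta|x|_t$ on $\mathcal S_i\cap\mathcal E$, then $q_{t,\eta'}$ is a quadratic form with $|q_{t,\eta'}(h)|\le C(\eta,\eta')|h|_t^2$. Otherwise $q_{t,\eta}\equiv+\infty$.*

*Proof.* (i) With $\kappa=\eta'/\eta$ and $s=|x-h|_t$,

$$\|x\|^2-\eta'^2s^2=\kappa(\|x\|^2-\eta^2s^2)-(\kappa-1)(\|x\|^2+\eta\eta's^2).$$

The last bracket is bounded below by a positive constant, because $1\le\|x\|+Ws$ by (13).

(ii) Under the hypothesis, the expression that defines $q_{t,\eta'}$ is a quadratic form in $(x,h)$ and is strictly concave in $x$. Its maximizer is linear in $h$, so $q_{t,\eta'}$ is a quadratic form. Moreover,

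$$-\eta'^2|h|_t^2\le q_{t,\eta'}(h)\le\max_{s\ge0}\big(\eta^2(s+|h|_t)^2-\eta'^2s^2\big)=\frac{\eta^2\eta'^2}{\eta'^2-\eta^2}|h|_t^2.$$

If the hypothesis fails at $x$, large multiples of $x$ give $q_{t,\eta}=+\infty$. ∎

We record a consequence. Suppose that the hypothesis of (ii) holds and that the entries of $t$ are bounded below by a positive constant. Write $q(\cdot,\cdot)$ for the symmetric bilinear form of $q=q_{t,\eta'}$. Since $|h|_t\le\|h\|/(w_j\sqrt{t_j})$ on $\mathcal S_j$, this form has bounded operator norm on each $\mathcal S_j\times\mathcal S_k$.

Let $g_j\sim\mathcal N(0,U_jU_j^\top/d_j)$ be independent. Then each $q(g_j,g_k)$ has variance $O(1/d)$. We may take $v_j=g_j/\|g_j\|$, where $\|g_j\|\to1$ in probability. Therefore

$$q(g_j,g_k)=\mathbf 1_{\{j=k\}}\,\mathbb Eq(v_j)+o_P(1),\qquad q(v_j)=\mathbb Eq(v_j)+o_P(1).\tag{14}$$

### Part (a)

Fix $\limsup\Gamma_i<\eta_0<\eta_1<1$, and fix $\varepsilon>0$ with $\eta_1(1+\varepsilon)^2<1-\varepsilon$.

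**Step 1: Gaussian points.** Realize $Y_j$ by normalizing the columns of $U_jG_j/\sqrt{d_j}$, where the $G_j$ are independent standard Gaussian $d_j\times N_j$ matrices. Let $\tilde R$ be the analogue of $R_i$ for the unnormalized columns. Since $\log N_j=o(d_j)$, with high probability all these columns have norm at least $1/(1+\varepsilon)$. In that case $R_i\le(1+\varepsilon)\tilde R$.

**Step 2: Comparison.** We use Gordon's inequality [15] in the following form. Let $X_{ab}$ and $X'_{ab}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EX_{ab}X_{\bar a\bar b}\ge\mathbb EX'_{ab}X'_{\bar a\bar b}$ for all indices, with equality when $a=\bar a$. Then for every $s$,

$$\Pr\big(\max_a\min_bX_{ab}>s\big)\le\Pr\big(\max_a\min_bX'_{ab}\ge s\big).$$

Take $a=(c,p)$, where $c=(c_j)$ is in the unit $\ell_1$-ball of $\mathbb R^M$ and $p$ is in the unit ball of $\mathcal S_i$. Take $b$ in the ball of radius $B$ in $\mathcal S_i^\perp$. Put $u=p+b$ and $u_j=U_j^\top u$. Let $\gamma_j\in\mathbb R$ and $\zeta_j\in\mathbb R^{N_j}$ be standard Gaussian, with all $G_j,g_j,\gamma_j,\zeta_j$ independent. Define

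$$X=\sum_j\frac{u_j^\top G_jc_j+\gamma_j\|u_j\|\|c_j\|}{\sqrt{d_j}},\qquad X'=\sum_j\Big(\|c_j\|\,u^\top g_j+\frac{\|u_j\|\,\zeta_j^\top c_j}{\sqrt{d_j}}\Big).$$

The difference of their covariances is

$$\sum_j\frac1{d_j}\big(\|u_j\|\|\bar u_j\|-u_j^\top\bar u_j\big)\big(\|c_j\|\|\bar c_j\|-c_j^\top\bar c_j\big).$$

This is nonnegative, and it vanishes when $c=\bar c$. If all $\gamma_j\ge0$, then $\max\min X\ge\tilde R$. That event has probability $2^{1-n}$ and is independent of $\tilde R$. Hence

$$\Pr(\tilde R>s)\le2^{n-1}\Pr(\max\min X'\ge s).\tag{15}$$

**Step 3: A simpler set.** Let $\delta_j=\|(|\zeta_j|-\tau_j\sqrt{d_j})_+\|/\sqrt{d_j}$, with the operations taken entrywise. Then

$$\zeta_j^\top c_j/\sqrt{d_j}\le\tau_j\|c_j\|_1+\delta_j\|c_j\|.$$

A standard normal $\gamma$ satisfies $\mathbb E(|\gamma|-s)_+^2\le2s^{-3}e^{-s^2/2}$ for $s>0$. So $\mathbb E\delta_j^2\le2(2\log(N_j/d_j))^{-3/2}\to0$.

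Define the compact convex sets

$$\mathcal Z(c)=\Big\{\sum_j(\|c_j\|g_j+z_j):\ z_j\in\mathcal S_j,\ \|z_j\|\le\tau_j\|c_j\|_1+\delta_j\|c_j\|\Big\}.$$

Their union $\mathcal Z$ is compact and contains $0$. We have $X'\le\max_{x\in\mathcal Z(c)}u^\top x$. The minimax theorem, applied for each $(c,p)$, gives

$$\max\min X'\le\max_{x\in\mathcal Z}\big(\|Px\|-B\|Qx\|\big).$$

As $B\to\infty$ with the instance fixed, the right side decreases to $R'=\max\{\|x\|:x\in\mathcal Z\cap\mathcal S_i\}$. By (15),

$$\Pr(\tilde R>s)\le2^{n-1}\Pr(R'\ge s).\tag{16}$$

**Step 4: Bounding $R'$.** Choose a finite set $\mathcal T\subset\Delta$, depending only on $n$ and $\varepsilon$, such that every nonnegative vector with sum at most one is entrywise at most $(1+\varepsilon)t$ for some $t\in\mathcal T$.

Eventually $\eta_0>\Gamma_i$, so $\mathbb Eq_{t,\eta_0}(v_j)\le0$ for all $t$ and $j$. By Lemma 5, $q_{t,\eta_1}$ is a quadratic form and $\mathbb Eq_{t,\eta_1}(v_j)\le-c_0$. We use (14), the operator norm bound and $\delta_j=o_P(1)$. They show that, with high probability, the matrix

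$$\big[q_{t,\eta_1}(g_j+e_j,\,g_k+e_k)\big]_{j,k\ne i}$$

is negative definite for all $t\in\mathcal T$ and all $e_j\in\mathcal S_j$ with $\|e_j\|\le\delta_j$.

On this event, let $x\in\mathcal Z(c)\cap\mathcal S_i$. We can write

$$x=h+\sum_jz_j',\qquad h=\sum_j\|c_j\|(g_j+e_j),$$

where $e_j,z_j'\in\mathcal S_j$, $\|e_j\|\le\delta_j$ and $\|z'_j\|\le\tau_j\|c_j\|_1$. Pick $t\in\mathcal T$ with $\|c_j\|_1\le(1+\varepsilon)t_j$ for all $j$. Since $q_{t,\eta_1}(h)\le0$,

$$\|x\|^2\le\eta_1^2|x-h|_t^2\le\eta_1^2\tau_i^2\sum_j\frac{\|c_j\|_1^2}{t_j}\le(1+\varepsilon)\eta_1^2\tau_i^2.$$

Now apply (16) with $s=(1+\varepsilon)\eta_1\tau_i$, and use Step 1 and Lemma 2(a). With high probability,

$$R_i\le(1+\varepsilon)^2\eta_1\tau_i<(1-\varepsilon)\tau_i\le r_i.$$

Lemma 1 completes the proof. ∎

### Part (b)

We first construct the vector at which recovery will fail.

**Lemma 6.** *Fix $0<\eta_0<\eta_3$, and suppose $\Gamma_i>\eta_3$ along the sequence. With high probability there are $t\in\Delta$, $x\in\mathcal S_i\cap\mathcal E$ and a vector $h$ such that*

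$$\|x\|>\eta_0|x-h|_t,\qquad\|x\|\ge(1+W/\eta_0)^{-1}.$$

*Here $h$ is zero or the first column of some $Y_j$ with $j\ne i$, and $t,x,h$ do not depend on $Y_i$.*

*Proof.* Fix $\eta_0<\eta_1<\eta_2<\eta_3$. There are $t^0\in\Delta$ and $j\ne i$ with $\mathbb Eq_{t^0,\eta_3}(v_j)>0$. Let $\kappa=(\eta_2/\eta_3)^2$ and $t_k=\kappa t_k^0+(1-\kappa)/(n-1)$. The entries of $t$ are bounded below, and $\eta_2|\cdot|_t\le\eta_3|\cdot|_{t^0}$. Hence $\mathbb Eq_{t,\eta_2}(v_j)>0$.

If some $x\in\mathcal S_i\cap\mathcal E$ has $\|x\|>\eta_0|x|_t$, normalize it and take $h=0$.

Otherwise, Lemma 5 shows that $q_{t,\eta_1}$ is a quadratic form and that $\mathbb Eq_{t,\eta_1}(v_j)$ is bounded below by a positive constant. Let $h$ be the first column of $Y_j$. By (14), $q_{t,\eta_1}(h)>0$ with high probability. The maximizer $x$ then satisfies $\|x\|>\eta_0|x-h|_t$. By (13),

$$1=\|h\|\le\|x\|+W|x-h|_t\le(1+W/\eta_0)\|x\|.\qquad∎$$

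To prove (b), apply Lemma 6 with $1<\eta_0<\eta_3<\liminf\Gamma_i$. Let $x-h=\sum_jz_j$ attain $|x-h|_t$. By Lemma 2(a) and (13), with high probability,

$$\|x\|_{\mathcal P_{-i}}\le1+\sum_j\frac{\|z_j\|}{r_j}\le1+(1+o(1))\frac{|x-h|_t}{\tau_i}\le(1+o(1))\frac{\|x\|}{\eta_0\tau_i}.$$

The last step uses that $\|x\|$ is bounded below and $\tau_i\to0$. On the other hand, $x$ is independent of $Y_i$, so Lemma 2(b) gives $\|x\|_{\mathcal P_i}\ge(1-o(1))\|x\|/\tau_i$. Since $\eta_0>1$, the criterion of Lemma 1 fails. ∎

## Proof of Corollary 3

Here $w_j=1$. Theorem 3 and Lemma 6 hold along every sequence of arrangements, so we may apply them conditionally on the subspaces.

**Step 1: $d/D$ below $1/2$.** Fix $\limsup\sqrt{d/(D-d)}<\eta_0<\eta_3<1$. Let $\mathcal K$ be the convex hull of the unit balls of the $\mathcal S_j$, $j\ne i$. Let $\mathcal H$ be the convex hull of $0$ and the first columns of the $Y_j$, $j\ne i$. Let $\mathcal A$ be the set of unit vectors in

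$$(1+1/\eta_0)\,\mathcal H+\mathcal K/\eta_0.$$

This set is independent of $\mathcal S_i$. Its Gaussian width $\omega=\mathbb E\sup_{a\in\mathcal A}g^\top a$, for a standard Gaussian vector $g$, is at most $\sqrt d/\eta_0+O(1)$.

By Gordon's escape theorem [12], if $\omega<k/\sqrt{k+1}$, then a uniformly random subspace of codimension $k$ meets $\mathcal A$ with probability at most

$$\tfrac72\exp\big(-(k/\sqrt{k+1}-\omega)^2/18\big).$$

For $k=D-d$, this tends to zero. However, when $\Gamma_i>\eta_3$, Lemma 6 and (13) give a point $x/\|x\|\in\mathcal S_i\cap\mathcal A$ with high conditional probability. Hence $\Pr(\Gamma_i>\eta_3)\to0$, and Theorem 3(a) applies.

**Step 2: $d/D$ above $1/2$.** For $j\ne i$, the intersection $\mathcal S_i\cap\mathcal S_j$ almost surely has dimension $\kappa d$, where $\kappa=2-D/d$. Let $\Pi$ be the orthogonal projector onto it. The choice $x=\Pi v_j/\kappa$ has $\mathbb E\|x\|^2=1/\kappa$ and $\mathbb E\|x-v_j\|^2=(1-\kappa)/\kappa$. Since $x-v_j\in\mathcal S_j$,

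$$\mathbb Eq_{t,\eta}(v_j)\ge\frac1\kappa\Big(1-\frac{\eta^2(1-\kappa)}{t_j}\Big).$$

Letting $t_j\to1$ gives $\Gamma_i^2\ge1/(1-\kappa)=d/(D-d)$, and Theorem 3(b) applies. ∎
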